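# Choosing the Reference Node in Asynchronous Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the reinforcement learning scheme of Borkar, Makhijani and Sundaresan for averaging by gossip, in which every update is offset by the value at a reference node. The eigenvalues of the mean dynamics do not depend on which node this is. We show that with asynchronous updates and a small constant stepsize $a$, the choice can nevertheless decide between stability and almost sure exponential divergence, even when all clocks run at the same rate. We then show that bad choices are rare on every network: the references that are not mean-square stable have stationary weight at most $3a^2/(1-2a)^2$. In particular, stepsize $1/4$ works on every network with a suitable reference, whatever its size or mixing time. For lazy networks we find the limiting worst-case weight exactly. It is $a^2/((1-a)(2-a))$ for $a\le 0.56$, and $2/3$ is the sharp stepsize threshold for a stable reference always to exist. The main tool is a sharp inequality for the transition probabilities of an arbitrary finite irreducible Markov chain.

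**Index Terms:** gossip algorithm; asynchronous stochastic approximation; relative value iteration; mean-square stability; effective resistance

## I. Introduction

When agents gossip by pulling values from their neighbors, they reach a consensus, but not necessarily at the desired average. Borkar, Makhijani and Sundaresan [1] remedied this by solving a Poisson equation with the learning algorithm of [2]. One node is designated the reference. Its value is subtracted in every update and serves as the estimate of the average. They favor a constant stepsize, analyze the synchronous iteration, and illustrate scalability with an asynchronous simulation. The reference is left arbitrary, and it has no effect on the eigenvalues of the limiting o.d.e.

In this article we ask whether the choice of reference matters, and whether one stepsize can serve all networks. The two questions turn out to be linked. With an arbitrary reference, no positive stepsize is safe, even on five nodes. With a reference drawn from the stationary distribution, stepsize $a$ fails with probability $O(a^2)$, uniformly over all networks, reversible or not.

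Uniform stepsizes for linear stochastic approximation were studied in [3], where it is shown that bounded data and a positive definite mean do not suffice for one to exist. For average cost temporal difference learning, the constant stepsize guarantees of [4] require a stepsize that depends on the chain, while [5] avoids this by using implicit, projected updates. The choice of offset under function approximation is studied in [6], and the effect of unequal update rates in [7]–[9]. The instabilities found in [6], [7], [9] are instabilities of the mean dynamics. Here the mean always converges, and the difficulty comes from noise fed back through the reference. We treat it with a known spectral radius criterion [10], [11]. Our contribution is to bound this spectral radius sharply, without any network constant.

Section II describes the scheme and a reference for which it fails. Section III proves the Markov chain inequalities that we need. Section IV shows that most references are good and gives a finite time error bound. Section V finds the worst-case networks. Section VI discusses how to choose a reference. The Appendix derives the stability criterion.

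## II. A reference that fails

Let $P=[[p(i,j)]]$ be an irreducible stochastic matrix on $d\ge2$ nodes, with stationary distribution $\eta$, and let $L=I-P$. Node $i$ holds a datum $x_i$, and the aim is to compute $\beta=\eta^Tx$. We write $\mathbf 1$ for the vector of ones, $e_i$ for the coordinate vectors, $\|\cdot\|$ for the Euclidean norm, and $\|f\|_\eta^2=\sum_i\eta_if_i^2$. Inequalities between vectors or matrices are entrywise.

Fix a stepsize $a\in(0,1]$ and a reference $r$. The nodes have independent Poisson clocks of a common rate, which we take to be $1/a$ by choosing the unit of time. When its clock rings, node $i$ polls a node $j$ with probability $p(i,j)$ and performs the update of [1, Sec. III]:
$$
y_i\leftarrow y_i+a\,(y_j+w+x_i-y_i-y_r). \tag{1}
$$
Here $w$ is an independent measurement noise with mean zero and variance $\sigma_0^2\ge0$. As in [1], the current value of $y_r$ is available to all nodes. The initial vector $y(0)$ is deterministic.

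The mean $m(t)=E[y(t)]$ satisfies
$$
\dot m=-B_rm+x,\qquad B_r:=L+\mathbf 1e_r^T. \tag{2}
$$
As observed in [1], the eigenvalues of $B_r$ are $1$ and the nonzero eigenvalues of $L$. Hence $m(t)$ converges and $m_r(t)\to\beta$, whichever $r$ is used.

By the *homogeneous scheme* we mean (1) with $x=0$ and $w=0$. It governs the difference of two runs that use the same random inputs. Call $r$ *good* if the homogeneous scheme satisfies $E\|y(t)\|^2\to0$ for every $y(0)$, and *bad* otherwise. Let $\mathcal B=\mathcal B(P,a)$ be the set of bad references.

In a synchronous round, $ay_r$ is subtracted from all coordinates together, so their differences do not feel the reference. In (1) it is subtracted at different times, which pushes the nodes apart. The reference then samples this disagreement, and the loop closes.

**Theorem 1.** *There are constants $a_0,c_0>0$ with the following property. Let $0<a\le a_0$ and $0<\gamma\le c_0a^2$. Consider the star on $\{0,1,2,3,4\}$ with*
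$$
p(0,i)=\tfrac14,\qquad p(i,0)=\gamma,\qquad p(i,i)=1-\gamma\qquad(1\le i\le4).
$$
*For $r=0$ and any $y(0)\ne0$, the homogeneous scheme satisfies*
$$
\liminf_{t\to\infty}\frac1t\log\|y(t)\|\ge\frac{a^2}{200}\quad\text{a.s.}
$$

*Proof.* Write $u=y_0$, $\bar y=\frac14\sum_{i=1}^4y_i$ and $z_i=y_i-\bar y$ for $1\le i\le4$. With $\varepsilon=a/8$, define the positive definite form
$$
\Phi(y)=\|z\|^2+\varepsilon(u^2+\bar y^2),
$$
and let $[\cdot,\cdot]$ be its inner product. We bound the drift of $\log\Phi$ from below. By homogeneity we may suppose that $\Phi(y)=1$. Below, $C$ denotes absolute constants and $a$ is small.

The possible jumps $h$ are:

- $-au\,e_i$ at rate $(1-\gamma)/a$, when leaf $i$ polls itself;
- $-ay_i\,e_i$ at rate $\gamma/a$, when leaf $i$ polls the center;
- $a(y_j-2u)\,e_0$ at rate $1/(4a)$, when the center polls leaf $j$.

All coordinates of $y$ are $O(a^{-1/2})$, so $\Phi(h)\le Ca$. Taylor expansion gives
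$$
\log\Phi(y+h)\ge2[y,h]+\big\{(1-C\sqrt a)\Phi(h)-2[y,h]^2\big\}. \tag{3}
$$
The drifts of $u$, $\bar y$ and $z$ are $\bar y-2u$, $-(1-\gamma)u-\gamma\bar y$ and $-\gamma z$. The first term of (3), summed against the rates, is therefore
$$
-4\varepsilon u^2-2\gamma\big(\|z\|^2+\varepsilon\bar y^2-\varepsilon u\bar y\big)\ge-\tfrac a2u^2-3\gamma .
$$

Now consider the term in braces. Jumps of the first kind have $\Phi(h)\ge\frac34a^2u^2$ and $[y,h]=-au(z_i+\varepsilon\bar y/4)$. The four values of $[y,h]^2$ sum to at most $a^2u^2$. These jumps thus contribute at least
$$
(1-\gamma)au^2\big(3(1-C\sqrt a)-2\big)\ge\tfrac34au^2 .
$$
Jumps of the second kind contribute at least $-C\gamma$. For the third kind, $[y,h]^2=\varepsilon u^2\Phi(h)$, and the sum of $\Phi(h)$ against the rates is
$$
Q=\tfrac{a^2}8\big(\tfrac14\|z\|^2+(\bar y-2u)^2\big)\le Ca .
$$
These jumps contribute at least $Q/2-Ca^2u^2$.

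Altogether, the drift of $\log\Phi$ is at least
$$
\tfrac a8u^2+\tfrac{a^2}{64}\|z\|^2+\tfrac{a^2}{16}(\bar y-2u)^2-C\gamma\ \ge\ \tfrac{a^2}{64}-C\gamma ,
$$
where we used $1=\Phi(y)\le\|z\|^2+9\varepsilon u^2+2\varepsilon(\bar y-2u)^2$. For small $c_0$ this is at least $a^2/100$. The jumps of $\log\Phi$ have bounded size and bounded rate, so its martingale part is $o(t)$ a.s. The claim follows. ∎

**Remark 2.** A leaf's absolute value increases by at most $a|y_0|$ per update, so the estimate at the reference is itself unbounded. On the other hand, each leaf has stationary weight at least $1/8$. Theorem 6 below shows that for small $a$, every leaf is a good reference for the same network.

## III. The noise gain

Let $P_t=e^{-tL}$ and
$$
H_t:=P_t-\int_0^te^{-s}P_{t-s}\,ds=e^{-t}I+\int_0^te^{-s}\dot P_{t-s}\,ds. \tag{4}
$$
Differentiation shows that
$$
e^{-tB_r}f=P_tf-\Big(\int_0^te^{-s}(P_{t-s}f)_r\,ds\Big)\mathbf 1. \tag{5}
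$$
Thus $H_t(r,k)$ is the mean response of the estimate $y_r$ to a unit error at node $k$.

Put $\Gamma_i(f)=\sum_jp(i,j)(f_j-f_i)^2$ and define three nonnegative matrices by
$$
D_{ik}=\int_0^\infty\Gamma_i(P_te_k)\,dt,\qquad
A_{ik}=\int_0^\infty\dot P_t(i,k)^2\,dt,\qquad
W_{ik}=\int_0^\infty H_t(i,k)^2\,dt .
$$
The integrals are finite because $P_t\to\mathbf 1\eta^T$ exponentially fast. Young's convolution inequality, applied to (4), gives
$$
\int_0^\infty\big(H_t(i,k)-e^{-t}\delta_{ik}\big)^2dt\le A_{ik}. \tag{6}
$$

The total noise that a unit error at $k$ directly causes in later updates of $i$ is
$$
\begin{aligned}
M^r_{ik}&:=\int_0^\infty\sum_jp(i,j)\big(P_t(j,k)-P_t(i,k)-H_t(r,k)\big)^2dt\\
&=D_{ik}+W_{rk}-2\int_0^\infty\dot P_t(i,k)H_t(r,k)\,dt.
\end{aligned} \tag{7}
$$
Let $\rho$ denote the spectral radius. By Theorem 10 of the Appendix,
$$
r\text{ is good}\iff a\,\rho(M^r)<1. \tag{8}
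$$
In particular, $r$ is good if $aM^rv<v$ for some positive vector $v$, and bad if $aM^rv>v$ for some such $v$.

For an isolated node, $H_t=e^{-t}$ and $W=1/2$. The next result says that the noise gains from all nodes of a network to the reference never add up to more than this.

**Theorem 3.** *For every irreducible $P$ and every node $i$,*
$$
\sum_k\int_0^\infty\dot P_t(i,k)^2\,dt\le1-p(i,i),\qquad\sum_kW_{ik}\le\frac12 .
$$

*Proof.* Let $F=\int_0^\infty P_t\dot P_t^T\,dt$ and $\Omega=F-F^T$. Integrating the derivatives of $P_tP_t^T$ and of $P_t\dot P_t^T$, we get
$$
F+F^T=\|\eta\|^2\mathbf 1\mathbf 1^T-I,\qquad LF+FL^T=-L^T. \tag{9}
$$
Hence $L\Omega+\Omega L^T=L-L^T$. Since $\Omega$ has zero diagonal, this reads, for $i\ne j$,
$$
2\Omega_{ij}=\sum_{k\ne j}p(i,k)\Omega_{kj}-p(i,j)+\sum_{k\ne i}p(j,k)\Omega_{ik}+p(j,i). \tag{10}
$$
So $\Omega_{ij}$ is a convex combination of entries of $\Omega$ and the numbers $\pm1$.

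Suppose the largest entry $\omega=\Omega_{ij}$ exceeds $1$. Then (10) forces $p(i,j)=0$, and $\Omega_{kj}=\omega$ whenever $p(i,k)>0$. The nonempty set $\{k:\Omega_{kj}=\omega\}$ is therefore closed for $P$ and omits $j$. This contradicts irreducibility. By antisymmetry, $|\Omega_{ij}|\le1$ for all $i,j$.

The first identity in (9) now gives, for $i\ne j$,
$$
F_{ij}-F_{ii}=\tfrac12(1+\Omega_{ij})\ge0,\qquad F_{ji}-F_{ii}=\tfrac12(1-\Omega_{ij})\le1. \tag{11}
$$
The first claim follows from
$$
\sum_kA_{ik}=(-LF)_{ii}=\sum_{j\ne i}p(i,j)(F_{ji}-F_{ii}).
$$

For the second, let $h_t$ and $\pi_t$ be the $i$th rows of $H_t$ and $P_t$. By (4), $\dot h_t=\dot\pi_t-h_t$ and $\|h_0\|=1$. Taking the inner product with $h_t$ and integrating,
$$
\sum_kW_{ik}=\frac12+\int_0^\infty\langle h_t,\dot\pi_t\rangle\,dt .
$$
Since $\dot P_{t+s}=P_s\dot P_t$, we have $\int_0^\infty\langle\pi_t,\dot\pi_{t+s}\rangle\,dt=\sum_jP_s(i,j)F_{ij}$. Substituting the first expression in (4) for $h_t$ yields
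$$
\sum_kW_{ik}=\frac12-\int_0^\infty e^{-s}\sum_jP_s(i,j)(F_{ij}-F_{ii})\,ds .
$$
This is at most $1/2$ by (11). ∎

We also need column sums. From now on, $q\in(0,1]$ is any number such that $p(i,i)\ge1-q$ for all $i$. The choice $q=1$ is always allowed. Put $c_P=\frac12$ if $P$ is reversible, and $c_P=\frac12+q$ otherwise.

**Theorem 4.** *We have $(\eta^TD)_k=\eta_k(1-\eta_k)$, $\ A\le qD$, and $\eta^TW\le c_P\,\eta^T$.*

*Proof.* Stationarity gives $\sum_i\eta_i\Gamma_i(f)=2\langle f,Lf\rangle_\eta$. Hence
$$
\sum_i\eta_i\int_0^\infty\Gamma_i(P_tf)\,dt=\|f\|_\eta^2-(\eta^Tf)^2. \tag{12}
$$
Taking $f=e_k$ proves the first claim. The second follows from the Cauchy–Schwarz inequality $(Lf)_i^2\le q\,\Gamma_i(f)$.

By (6), $W_{ik}\le A_{ik}$ for $i\ne k$, and by Theorem 3, $W_{kk}\le1/2$. Thus $W\le\frac12I+qD$, which gives the third claim in general.

If $P$ is reversible, $L$ has an $\eta$-orthonormal eigenbasis with eigenvalues $\lambda\ge0$. On an eigenvector, $H_t$ acts as multiplication by $(e^{-t}-\lambda e^{-\lambda t})/(1-\lambda)$, interpreted by continuity at $\lambda=1$. The square of this function integrates to $1/(2+2\lambda)$. Hence $(\eta^TW)_k=\int_0^\infty\|H_te_k\|_\eta^2\,dt\le\eta_k/2$. ∎

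**Remark 5.** Both bounds of Theorem 3 are sharp, as two nodes with $p(1,2)=1$ and $p(2,1)\to0$ show. Equation (10) has a simple meaning. Start independent continuous time walks at $i$ and $j$. Then $\Omega_{ij}$ is the probability that their first meeting is caused by a jump of the second walk, minus the probability that it is caused by a jump of the first.

Also, $(D\mathbf 1)_i=\frac12\sum_jp(i,j)\mathcal R_{ij}$, where
$$
\mathcal R_{ij}=2\int_0^\infty\|P_t(i,\cdot)-P_t(j,\cdot)\|^2dt
$$
is the directed effective resistance of [12]. For symmetric $P$ this is the usual resistance with conductances $p(i,j)$. The first claim of Theorem 4, summed over $k$, is then Foster's theorem [13].

## IV. Most references are good

**Theorem 6.** *For every irreducible $P$ and every $a<1/2$,*
$$
\eta(\mathcal B)\le\frac{3a^2}{(1-2a)^2}. \tag{13}
$$
*In particular, every network has a good reference when $a\le1/4$. More generally, for any $a\in(0,1]$ and $\tau>0$ such that*
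$$
\alpha_1:=1-a-\tau qa>0,\qquad\alpha_2:=\frac{\tau(1-\tau qa)}{1+\tau}-\frac a2>0,
$$
*we have*
$$
\eta(\mathcal B)\le\frac{c_P\,a^2}{\alpha_1\alpha_2}. \tag{14}
$$

*Proof.* Bounding the cross term in (7) by $\tau A_{ik}+\tau^{-1}W_{rk}$ gives
$$
M^r\le K+(1+\tau^{-1})\mathbf 1e_r^TW,\qquad K:=D+\tau A. \tag{15}
$$
The matrix $K$ does not depend on $r$. By Theorem 4, $a\eta^TK\le(1-\alpha_1)\eta^T$. Therefore $R:=\sum_{n\ge0}(aK)^n$ converges, and $\eta^TR\le\eta^T/\alpha_1$.

Set $g=aRD\mathbf 1$ and $v=\mathbf 1+g$. Then $g\ge0$ and $\eta^Tg\le a/\alpha_1$. By Theorem 3,
$$
(I-aK)v=\mathbf 1-\tau aA\mathbf 1\ge(1-\tau qa)\mathbf 1, \tag{16}
$$
and $(Wv)_r\le\frac12+(Wg)_r$. Combining these with (15), we obtain
$$
aM^rv\le v-(1+\tau^{-1})\big(\alpha_2-a(Wg)_r\big)\mathbf 1 .
$$
So $r$ is good whenever $a(Wg)_r<\alpha_2$. Since $a\,\eta^TWg\le c_Pa^2/\alpha_1$, Markov's inequality gives (14).

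Taking $\tau=q=1$ gives (13). Its right side is at most $3/4$ for $a\le1/4$. ∎

The same estimates give a finite time analysis. Let $V$ be the solution of the Poisson equation $LV=x-\beta\mathbf 1$ with $\eta^TV=0$. Put
$$
\zeta_i=\sum_jp(i,j)\big(V_j-(PV)_i\big)^2,\qquad\sigma^2=\eta^T\zeta .
$$
This $\sigma^2$ is the usual asymptotic variance for estimating $\beta$ by averaging $x$ along a trajectory of $P$.

**Theorem 7.** *Let $a\le1/8$. There is a set $\mathcal G$ of good references, depending only on $P$ and $a$, such that $\eta(\mathcal G)\ge1-13a^2$ and the following holds. For all $x$, $y(0)$ and $T>0$,*
$$
\sum_{r\in\mathcal G}\frac{\eta_r}T\int_0^TE_r\big[(y_r(t)-\beta)^2\big]dt\le4a(3\sigma^2+\sigma_0^2)+\frac{3\|y(0)-\beta\mathbf 1\|_\eta^2+7\|y(0)-V\|_\eta^2}T .
$$
*Here $E_r$ refers to the scheme with reference $r$.*

*Proof.* Use the preceding proof with $\tau=q=1$, and let
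$$
\mathcal G=\{r:a(Wg)_r\le(1-3a)/4\}.
$$
Its members are good, since $(1-3a)/4<\alpha_2$. By Markov's inequality, its complement has weight at most $6a^2/((1-2a)(1-3a))\le13a^2$. By (16), $R\mathbf 1\le v/(1-a)$, so
$$
2a(WR\mathbf 1)_r\le\tfrac12\qquad(r\in\mathcal G). \tag{17}
$$

Fix $r\in\mathcal G$, and let $\nu$ and $S$ be the vectors defined in the Appendix. From (24) and (15),
$$
\nu\le RS+2a(W\nu)_rR\mathbf 1 .
$$
Multiplying by $e_r^TW$ and using (17) gives $(W\nu)_r\le2(WRS)_r$. By (24) again,
$$
\int_0^T\operatorname{Var}y_r(t)\,dt\le2a(WRS)_r. \tag{18}
$$

Next we treat the mean. Let $f=y(0)-V$, $b(t)=m_r(t)-\beta$ and $G_i=\int_0^\infty\Gamma_i(P_tf)\,dt$. By (2),
$$
m(t)=V+P_tf-\Big(\int_0^tb(s)\,ds\Big)\mathbf 1 .
$$
Thus $\dot b=(\dot P_tf)_r-b$, and Young's inequality gives
$$
J_r:=\int_0^\infty b^2\,dt\le(y_r(0)-\beta)^2+2G_r .
$$
Moreover,
$$
m_j+x_i-m_i-m_r=\big(V_j-(PV)_i\big)+\big((P_tf)_j-(P_tf)_i\big)-b .
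$$
Hence $S\le S'+3J_r\mathbf 1$, where $S'=T(3\zeta+\sigma_0^2\mathbf 1)+3G$ does not depend on $r$. By (17) and (18),
$$
\int_0^TE_r\big[(y_r-\beta)^2\big]dt\le\tfrac52J_r+2a(WRS')_r .
$$
Multiply by $\eta_r$ and sum over $\mathcal G$. The result follows from $\eta^TWR\le2\eta^T$ and from $\eta^TG\le\|f\|_\eta^2$, which is a consequence of (12). ∎

Time $T$ corresponds to $T/a$ updates per node on average. Apart from the weights $\eta$, the network enters the bound only through $V$ and $\sigma^2$. In particular, the coefficient of the measurement noise is the same for all networks.

## V. Worst-case networks

Replacing $P$ by $(1-q)I+qP$ preserves the desired average and slows mixing by a fixed factor. It is natural to ask how much this can help.

Let $\Psi_q(a)$ be the supremum of $\eta(\mathcal B(P,a))$ over all irreducible $P$, of any size, whose diagonal entries are at least $1-q$. This is nondecreasing in $q$. Put
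$$
\Psi_0(a)=\lim_{q\downarrow0}\Psi_q(a),\qquad\psi(a)=\frac{a^2}{(1-a)(2-a)} .
$$

**Theorem 8.** *Let $0<a<1$.*

*(i) $\Psi_0(a)\le\psi(a)$. In particular, if $a<2/3$, there is a $q>0$ such that every network with diagonal entries at least $1-q$ has a good reference.*

*(ii) If $a>2/3$, then for every $q>0$ there is a symmetric network with diagonal entries at least $1-q$ and no good reference.*

*(iii) $\Psi_q(a)\ge\min\{\psi(a),1/2\}$ for every $q>0$, even if only reversible networks are allowed. Consequently,*
$$
\Psi_0(a)=\frac{a^2}{(1-a)(2-a)}\qquad\text{for }a\le\frac{\sqrt{17}-3}2=0.561\ldots
$$

*(iv) The supremum of $\eta(\mathcal B(P,a))$ over all reversible networks is $(\frac12+o(1))a^2$ as $a\to0$.*

*Proof.* (i) Take $\tau=q^{-1/2}$ in (14) and let $q\to0$. Note that $\psi(a)<1$ exactly when $a<2/3$.

(ii) Fix any irreducible generator $-L$ and consider $P=I-\delta L$ for small $\delta>0$. A change of time shows that $D$ does not depend on $\delta$, while $A=O(\delta)$. By (6) and (7),
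$$
M^r\to D+\tfrac12\mathbf 1e_r^T\qquad(\delta\to0).
$$
Thus $r$ is bad for all small $\delta$ if some positive vector $v$ satisfies
$$
a\big(Dv+\tfrac12v_r\mathbf 1\big)>v. \tag{19}
$$
For the complete graph with equal rates, symmetry and Theorem 4 give $D\mathbf 1=(1-1/d)\mathbf 1$. So (19) holds for every $r$, with $v=\mathbf 1$, once $a(3/2-1/d)>1$.

(iii) Fix $0<\lambda<\min\{\psi(a),1/2\}$ and put $v_*=2/a$. The inequality $\lambda<\psi(a)$ is equivalent to
$$
a\Big(v_*+\frac{1-\lambda}\lambda\Big)+1>v_*. \tag{20}
$$
We shall construct a reversible generator with *heavy* and *light* nodes, the latter of total stationary weight $\lambda$. Let $v$ equal $1$ on heavy nodes and $v_*$ on light nodes. If $r$ is light, the heavy rows of (19) hold because $av_r/2=1$ and $D_{ii}>0$. By (20), it suffices to bound $(Dv)_i$ from below, at all light nodes, by a number arbitrarily close to $v_*+(1-\lambda)/\lambda$.

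Take $n$ copies of the path $0,1,\ldots,n$. In each copy, node $0$ is heavy and has mass $\mu_0=1-\lambda$. The other nodes are light and have mass $\mu_i=\varepsilon:=\lambda/n$. Define symmetric conductances $c_l$ at levels $l=1,\ldots,n+1$ as follows.

- For $l\le n$, $c_l$ equals $1$ on the edge $\{l-1,l\}$ of each copy.
- The conductance $c_{n+1}$ equals $\omega_i$ between any two copies of the light node $i$. Here $\omega$ is a probability vector on $\{1,\ldots,n\}$, to be chosen.

All other conductances vanish. For $\kappa>0$, set
$$
(L_lf)_i=\mu_i^{-1}\sum_jc_l(i,j)(f_i-f_j),\qquad L=\sum_l\kappa^lL_l .
$$
Each $L_l$ is self-adjoint and nonnegative definite in $\ell^2(\mu)$, and $\eta=\mu/n$. Let $\Pi_l$ be the orthogonal projection onto the common kernel of $L_1,\ldots,L_l$, with $\Pi_0=I$. It averages over the components formed by the first $l$ levels.

We claim that for $t>0$,
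$$
\exp(-t\kappa^{-l}L)\to\exp(-t\,\Pi_{l-1}L_l\Pi_{l-1})\,\Pi_{l-1}\qquad(\kappa\to0). \tag{21}
$$
To see this, let $g+\kappa^{-l}Lg=f$. Then $\|g\|_\mu^2+\kappa^{-l}\langle g,Lg\rangle_\mu\le\|f\|_\mu^2$. So $g$ stays bounded, and its limit points lie in the range of $\Pi_{l-1}$. Applying $\Pi_{l-1}$ to the equation identifies the limit as $(I+\Pi_{l-1}L_l\Pi_{l-1})^{-1}\Pi_{l-1}f$. Now apply to these self-adjoint resolvents the continuous function $z\mapsto e^{-t(1/z-1)}$ on $[0,1]$, with value $0$ at $0$. This proves (21).

Along the limiting flow $f_t$ in (21), the squared norm decreases at rate $\sum_{i,j}c_l(i,j)(f_t(i)-f_t(j))^2$, from $\|\Pi_{l-1}f\|_\mu^2$ to $\|\Pi_lf\|_\mu^2$. Define
$$
\Delta_l=\frac1n\sum_kv_k\big(\|\Pi_{l-1}e_k\|_\mu^2-\|\Pi_le_k\|_\mu^2\big),
$$
where the sum is over all nodes. These numbers do not depend on $\omega$.

Split the integral defining $\mu_i(Dv)_i$ according to levels. In the $l$th term, rescale time by $\kappa^{-l}$ and apply (21) and Fatou's lemma. By symmetry, each copy receives a total of $\Delta_l$ from the limiting flow at level $l$. For $l\le n$, this is shared equally by the two ends of the edge. For $l=n+1$, the flow is constant on each copy, so it is shared in the proportions $\omega_i$. Hence a light node in position $i$ satisfies
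$$
\liminf_{\kappa\to0}\ \varepsilon(Dv)_i\ge\theta_i+\omega_i\Delta_{n+1}, \tag{22}
$$
where $\theta_i=(\Delta_i+\Delta_{i+1})/2$ for $i<n$, and $\theta_n=\Delta_n/2$.

It remains to equalize the right side of (22). Level $l\le n$ merges node $l$ with the block $U=\{0,\ldots,l-1\}$, whose mass is $u\ge1-\lambda$. This lowers the squared norm by $\frac{u\varepsilon}{u+\varepsilon}$ times the squared difference of the two block means. Therefore, uniformly in $l\le n$,
$$
\Delta_l\le\varepsilon\Big(v_*+\sum_{k\in U}\frac{v_k\mu_k^2}{u^2}\Big)\le\varepsilon\big(v_*+1+O(1/n)\big).
$$
The same bound holds for each $\theta_i$. On the other hand, telescoping gives $\sum_{l=1}^{n+1}\Delta_l=1-\lambda+\lambda v_*-O(1/n)$. So
$$
\Theta:=\frac1n\Big(\sum_{l=1}^{n+1}\Delta_l-\frac{\Delta_1}2\Big)=\varepsilon\Big(v_*+\frac{1-\lambda}\lambda-O(1/n)\Big).
$$
Since $\lambda<1/2$, we have $\Theta>\theta_i$ for all $i$ when $n$ is large. Also $\sum_i(\Theta-\theta_i)=\Delta_{n+1}$. We may thus choose $\omega_i=(\Theta-\theta_i)/\Delta_{n+1}$, which makes the right side of (22) equal to $\Theta$.

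Take $n$ large, then $\kappa$ small, and finally $\delta$ small as in (ii). Every light node is then bad, and the diagonal of $P$ is at least $1-q$. Letting $\lambda$ increase to $\min\{\psi(a),1/2\}$ proves the lower bound. The exact formula follows from (i), since $\psi(a)\le1/2$ is equivalent to $a^2+3a\le2$.

(iv) The lower bound is (iii). For the upper bound, use (14) with $c_P=1/2$, $q=1$ and $\tau=a^{-1/2}$. ∎

**Remark 9.** We have not determined $\Psi_0(a)$ for $0.561\ldots<a\le2/3$. Without laziness, (13) and Theorem 8(ii) place the stepsize threshold between $2-\sqrt3$ and $2/3$. We do not know its exact value.

## VI. Choosing a reference

### A. An election by gossip

A reference with law $\eta$ can be drawn without knowing $\eta$. Give each node its own label. When its clock rings, a node copies the label of the node it polls. This is the voter model, and one label eventually takes over. The $\eta$-weight of the nodes holding label $k$ is a bounded martingale, so $k$ wins with probability $\eta_k$. This fact is classical; cf. [14].

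By (13), the winner is a good reference for $a=0.01$ with probability above $0.9996$, on every network.

### B. A prescribed reference

By (13), a given node $r$ is good whenever
$$
a<\frac1{2+\sqrt{3/\eta_r}} .
$$
The order $\sqrt{\eta_r}$ cannot be improved, even if only almost sure stability is required. Indeed, the center in Theorem 1 has weight $\gamma/(1+\gamma)$, and we may take $\gamma=c_0a^2$.

In two common cases, every node is good at a stepsize independent of $d$. If $P$ is invariant under a transitive group of permutations, then $\mathcal B$ is empty or everything, so it is empty for $a\le1/4$.

If $P$ is symmetric and each node has at most $\Delta$ neighbors, then $p(i,j)\mathcal R_{ij}\le1$ gives $D\mathbf 1\le(\Delta/2)\mathbf 1$. By (7), Theorem 3 and Minkowski's inequality, the row sums of $M^r$ are at most $(1+\sqrt\Delta)^2/2$. Every reference is then good for $a<2/(1+\sqrt\Delta)^2$.

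### C. Unequal clocks

Suppose the nodes compensate for different clock rates through their stepsizes, so that node $i$ has rate $1/a_i$ and stepsize $a_i\le a$. Equation (2) is unchanged. In the Appendix, $aM^r$ is replaced by $M^r\operatorname{diag}(a_i)\le aM^r$, and (24) still holds. Theorems 6 and 7 therefore remain valid.

## Appendix: Mean-square stability

Criteria of the form (8) are known for linear systems with independent multiplicative noises [10], [11]. We derive the version used above.

Second moments of (1) are finite on bounded time intervals, because the updates are affine and their number is Poisson. Write $dy=(x-B_ry)\,dt+dZ$, where $Z$ is a martingale. Its components are orthogonal, since no two nodes update at once. Moreover, $E[Z_i(t)^2]=a\int_0^tn_i(s)\,ds$, where
$$
n_i(t)=\sigma_0^2+E\sum_jp(i,j)(y_j+x_i-y_i-y_r)^2 .
$$
Let $\bar n_i(t)$ be the same expression with $y$ replaced by its mean $m$. Put $N_i(f)=\sum_jp(i,j)(f_j-f_i-f_r)^2$.

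Since $y(t)-m(t)=\int_0^te^{-(t-s)B_r}dZ(s)$, the martingale isometry and (5) give
$$
\begin{aligned}
n_i(t)&=\bar n_i(t)+a\sum_k\int_0^tN_i\big(e^{-(t-s)B_r}e_k\big)\,n_k(s)\,ds,\\
\operatorname{Var}y_r(t)&=a\sum_k\int_0^tH_{t-s}(r,k)^2\,n_k(s)\,ds.
\end{aligned} \tag{23}
$$
By (5) and (7), $\int_0^\infty N_i(e^{-tB_r}e_k)\,dt=M^r_{ik}$. Thus the vectors $\nu=\int_0^Tn(t)\,dt$ and $S=\int_0^T\bar n(t)\,dt$ satisfy
$$
\nu\le S+aM^r\nu,\qquad\int_0^T\operatorname{Var}y_r(t)\,dt\le a(W\nu)_r. \tag{24}
$$

**Theorem 10.** *The reference $r$ is good if and only if $a\rho(M^r)<1$.*

*Proof.* For the homogeneous scheme, $E[yy^T]$ solves a linear o.d.e. with constant coefficients. Hence $E\|y(t)\|^2$ tends to zero if and only if it is integrable on $[0,\infty)$.

Suppose $a\rho(M^r)<1$. Then (24) gives $\nu\le(I-aM^r)^{-1}S$. This is bounded in $T$, because $m$ decays exponentially. So
$$
\int_0^TE\|y\|^2dt\le\int_0^\infty\|m\|^2dt+a\sum_k\nu_k\int_0^\infty\|e^{-tB_r}e_k\|^2dt
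$$
is bounded in $T$, and $r$ is good.

Conversely, suppose $r$ is good. Integrate the first equation of (23) over $[0,\infty)$ and sum over the initial conditions $e_1,\ldots,e_d$. This gives a finite vector $\nu\ge0$ with $\nu=M^r\mathbf 1+aM^r\nu$. The positive vector $v=\mathbf 1+a\nu$ then satisfies $aM^rv=v-\mathbf 1<v$. Hence $a\rho(M^r)<1$. ∎
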